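# Kirszbraun's Theorem for Maps That Are Lipschitz with High Probability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a random map from a finite subset of Euclidean space into Euclidean space, under which each distance increases with probability at most $\delta$. We ask whether the map extends to the whole space with a similar guarantee. For $\delta=0$, this is Kirszbraun's theorem. We show that the answer changes abruptly when $\delta>0$. The best achievable bound on the probability that the extension stretches a distance by more than $t>1$ is $\Theta(t^{-2}+\delta)$, and as $\delta\to0$ it converges to exactly $1/(1+t^2)$. No moment or independence assumptions are needed.

More generally, given any tail bound with unbounded support for the stretch of the map, we find the optimal tail bound for its extension up to a universal constant. We also show that a high-probability guarantee survives the addition of $o(1/\delta)$ points, but not of $\mathrm{poly}(1/\delta)$ points.

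## 1 Introduction

In the *Lipschitz extension problem*, we are given a set $X\subset\mathbb R^m$ and a map $f\colon X\to\mathbb R^d$, and we want to define $f$ at further points without stretching distances much. The *stretch* of a pair $x\ne y$ is
$$R_f(x,y)=\frac{\|f(x)-f(y)\|}{\|x-y\|}.$$
Throughout, $X$ is finite and nonempty, and no constant depends on $|X|$, $m$ or $d$. We call the points of $X$ *old* and all other points *new*.

**Theorem 1.1** (Kirszbraun [Kir34]). *Every $L$-Lipschitz map from a subset of a Hilbert space into a Hilbert space has an $L$-Lipschitz extension to the whole space.*

**Random maps.** Makarychev, Makarychev and Razenshteyn [MMR19] analyze clustering under random maps that preserve each distance with probability $1-\delta$. Here $\delta$ does not depend on $|X|$, so a typical outcome may stretch some pairs badly, and Theorem 1.1 is of no direct use. They replace it with a robust *one-point* extension theorem: if a deterministic map expands few distances at each point, then one new point can be placed so that few of its distances grow by more than $1+\varepsilon$ [MMR19, Theorem 5.2].

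We ask whether the random map itself can be extended, to *all* new points. Say that a random map $f$ is *$\delta$-nonexpanding* if
$$\Pr(R_f(x,y)>1)\le\delta\qquad\text{for all distinct }x,y\in X.$$
Up to scaling, this is the upper half of the definition of an $(\varepsilon,\delta)$-dimension reduction in [MMR19]. The map may be nonlinear and may depend on $X$, and a failed pair may be stretched arbitrarily. An *extension* of $f$ is a random map $F$, possibly on a larger probability space, with $F|_X=f$.

Let $P(t,\delta)$ be the infimum of the numbers $P$ such that every $\delta$-nonexpanding map has an extension to $\mathbb R^m$ with $\Pr(R_F(u,v)>t)\le P$ for all $u\neq v$. The two theorems above suggest that $P(1+\varepsilon,\delta)\to0$ as $\delta\to0$.

**Our results.** This limit is in fact close to $1/2$.

**Theorem 1.2.** *For $t>1$ and $\delta\in(0,1/2)$, we have $P(t,\delta)=\Theta(t^{-2}+\delta)$. Moreover,*
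$$\lim_{\delta\to0^+}P(t,\delta)=\frac1{1+t^2}.$$

Theorem 1.2 follows from two finer statements. The first gives an extension that nearly keeps the original guarantee on old–new pairs and controls all other pairs at all thresholds at once.

**Theorem 1.3.** *For every $\varepsilon\in(0,1)$ there is $C_\varepsilon=2^{O(1/\varepsilon^2)}$ with the following property. For $\delta>0$, every $\delta$-nonexpanding map $f\colon X\to\mathbb R^d$ has an extension $F\colon\mathbb R^m\to\mathbb R^d$ such that*

*(a) $\Pr(R_F(u,x)>1+\varepsilon)\le\varepsilon+C_\varepsilon\delta$ for every new $u$ and old $x$;*

*(b) $\Pr(R_F(u,v)>t)\le(1+\varepsilon)/t^2+C_\varepsilon\delta$ for all $u\ne v$ and $t>0$.*

The second shows that both the exponent and the leading constant in (b) are optimal, even for maps with a two-sided guarantee.

**Theorem 1.4.** *For all $t,T\ge1$ and $\varepsilon\in(0,1)$ there is $K$ with the following property. For every $\delta\in(0,1/2)$, there are Euclidean sets $X\subset Z$ with $|Z|\le\delta^{-K}$, and a random map $f$ on $X$ with $\Pr(1-\varepsilon\le R_f(x,y)\le1)\ge1-\delta$ for all pairs, such that every extension $F$ to $Z$ satisfies*
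$$\max_{u\in Z\setminus X,\ x\in X}\Pr(R_F(u,x)>T)\;+\;t^2\max_{u\ne v\in Z}\Pr(R_F(u,v)>t)\;\ge\;1-\varepsilon .$$

Often we know a whole tail bound for the stretch, such as the sub-Gaussian condition of [MMR19]. We determine what becomes of such bounds as well. Figure 1 gives examples.

**Theorem 1.5.** *Let $\zeta$ be a random variable with values in $(0,\infty)$, and let $\psi(t)=\mathbb E\min(1,\zeta^2/t^2)$. Suppose that $\Pr(R_f(x,y)>s)\le\Pr(\zeta>s)$ for all pairs in $X$ and all $s>0$. Then $f$ has an extension to $\mathbb R^m$ with*
$$\Pr(R_F(u,v)>t)\le C\psi(t)\qquad\text{for all }u\ne v\text{ and }t>0,$$
*where $C$ is universal. If $\zeta$ is unbounded, then for each $t$ there is such an $f$ for which every extension has a pair with $\Pr(R_F(u,v)>t)\ge\psi(t)/20$.*

| Assumption on each stretch $R$ of $f$ | $\Pr(R_F>t)$, $t\ge2$ | Reference |
|---|---|---|
| $R\le1$ always | $0$ | [Kir34] |
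| $\mathbb ER^2\le1$ | at most $t^{-2}$ | [Kir34], applied in $L_2$ |
| $\mathbb ER^p\le1$, $1\le p<2$, $d=1$ | $O_p(t^{-p})$ | [Bal92, Nao26] |
| $\Pr(R>1)\le\delta$ | $\Theta(t^{-2}+\delta)$ | This work |
| $\Pr(R>s)\le s^{-p}$, $0<p<2$ | $\Theta_p(t^{-p})$ | This work |
| $\Pr(R>s)\le s^{-2}$ | $\Theta(t^{-2}\log t)$ | This work |
| $\Pr(R>s)\le e^{-s^2}$ | $\Theta(t^{-2})$ | This work |

*Figure 1: Tail bounds for extensions of random maps.*

Finally, the number of new points in Theorem 1.4 must be at least polynomial in $1/\delta$.

**Theorem 1.6.** *Let $\varepsilon\in(0,1]$ and $\delta>0$. Every $\delta$-nonexpanding map extends to any $k$ new points so that new–new pairs always have stretch at most $1+\varepsilon$, and each old–new pair has stretch at most $1+\varepsilon$ with probability at least $1-4\sqrt{k\delta/\varepsilon}$.*

**Related work.** A real-valued random map whose stretches have bounded $p$-th moments is a Lipschitz map into $L_p$. Ball [Bal92] proved that such maps extend from subsets of Hilbert space, with a constant loss, when $1<p\le2$. His question about $p=1$ was answered recently by Naor [Nao26], who also treats other $L_p$ spaces, and for $\ell_1$ by OpenAI [OAI26]. For $p>2$, extension can fail [Nao01]. These theorems start from a moment bound, whereas a $\delta$-nonexpanding map need not have any finite moments. In the negative direction, Theorem 1.5 shows that even a sub-Gaussian hypothesis yields nothing beyond a quadratic tail. Extensions of random embeddings into trees are studied in [CFST26]. To our knowledge, the quantity $P(t,\delta)$ has not been considered before.

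Several of our tools are borrowed. Naor's proof [Nao26] also changes the target nonlinearly and then invokes Kirszbraun's theorem. The Gaussian kernel embedding is due to Schoenberg [Sch38] and is used to truncate distances in [MN04]. Gluing according to the distance from $X$ goes back to Whitney [Whi34]; see also [JLS86]. Duality combined with harmonic averaging appears in [Bal92, Bas17]. Our choice of scales in Section 5 is standard in interpolation theory [BK91]. Lower bounds that prescribe a map on a net originate in [JL84, Bou87].

### 1.1 Proof Overview

**Removing the failures.** We would like to view $f$ as a map into $L_2$, but a failed pair may have infinite second moment. We therefore wrap $\mathbb R^d$ onto a bounded surface in Hilbert space, which caps the damage from a failure. On a net of $X$, distances are bounded below, so the wrapped map is almost 1-Lipschitz into $L_2$. We extend it there. Except with probability $O(\delta)$, the new values lie close to the surface, where we can unwrap them almost without loss. This handles the points at one distance scale from $X$. We then average over many scales.

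**Two guarantees at once.** Kirszbraun's theorem in $L_2$ controls only second moments, which is not enough for Theorem 1.3(a). We need a version that also keeps old–new stretches close to 1 or below on most outcomes. Its dual is a statement about an electrical network whose boundary conductances are chosen by an adversary who sees $f$. We dominate all these networks by a single deterministic one.

**The obstruction.** Random coordinate sampling preserves the distances in an error-correcting code with exponentially small failure probability. A maximal code is dense in the cube, so a good extension must imitate the sampling on most coordinates of most points. But sampling at rate $t^{-2}$ stretches an edge of the cube by $t$ with probability $t^{-2}$.

## 2 Preliminaries

Let $\rho(u)=\operatorname{dist}(u,X)$. An *$r$-net* $N$ is a maximal subset of $X$ with pairwise distances at least $r$. We write $\bar u$ for a point of $N$ nearest to $u$, so that $\|u-\bar u\|\le\rho(u)+r$.

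**The Gaussian kernel embedding.** Let $\mathcal H$ be the complex $L_2$ space of the standard Gaussian measure on $\mathbb R^d$, viewed as a real Hilbert space. Let $\Phi(y)\in\mathcal H$ be the function $g\mapsto e^{i\langle g,y\rangle}$. Then $\langle\Phi(y),\Phi(y')\rangle=e^{-\|y-y'\|^2/2}$, and hence
$$\|\Phi(y)-\Phi(y')\|\le\min(\|y-y'\|,\sqrt2).\tag{1}$$

**Gluing.** Fix an integer $M\ge1$. Let $\eta=1/M$, $B=2^{M+1}M$, and $Z_r=\{u:\rho(u)\le Br\}$. For a new point $u$, let $I_u$ be the interval of length $M$ with right endpoint $\log_2(\eta\rho(u))$, and put
$$\alpha_j(u)=\eta\,\bigl|I_u\cap[j,j+1]\bigr|,\qquad j\in\mathbb Z.$$
These weights sum to 1, and at most $M+1$ of them are nonzero. If $\alpha_j(u)>0$, then $2^j\le\eta\rho(u)$ and $u\in Z_{2^j}$. For an old point, all weights are 0.

Given maps $F_r\colon Z_r\to\mathbb R^d$, their *gluing* is the map $F$ that equals $f$ on $X$ and $\sum_j\alpha_j(u)F_{2^j}(u)$ at a new point $u$.

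**Lemma 2.1.** *Let $u$ be new, let $\rho(v)\le\rho(u)$, and let $x$ be an old point nearest to $v$. Then*
$$\|F(u)-F(v)\|\le\sum_j\alpha_j(u)\|F_{2^j}(u)-F_{2^j}(v)\|+\sum_j|\alpha_j(u)-\alpha_j(v)|\,\|F_{2^j}(v)-f(x)\|.\tag{2}$$
*Terms with nonzero coefficients evaluate $F_{2^j}$ only on $Z_{2^j}$, and*
$$\sum_j|\alpha_j(u)-\alpha_j(v)|\,(\|v-x\|+2^j)\le8\eta\|u-v\|.\tag{3}$$

*Proof.* The claim about domains follows from $\rho(v)\le\rho(u)$. Whether $v$ is old or new,
$$F(u)-F(v)=\sum_j\alpha_j(u)\bigl(F_{2^j}(u)-F_{2^j}(v)\bigr)+\sum_j(\alpha_j(u)-\alpha_j(v))\bigl(F_{2^j}(v)-f(x)\bigr),$$
which gives (2).

Let $\Delta=\sum_j|\alpha_j(u)-\alpha_j(v)|\le2$. If $v$ is new, then $\Delta\le2\eta\log_2(\rho(u)/\rho(v))$. So in either case
$$\Delta\rho(v)\le3\eta(\rho(u)-\rho(v))\le3\eta\|u-v\|,$$
and therefore $\Delta\rho(u)\le5\|u-v\|$. Since $\|v-x\|=\rho(v)$ and $2^j\le\eta\rho(u)$ in every nonzero term, (3) follows. ∎

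## 3 Nonexpanding random maps extend

In this section, we prove Theorem 1.3 and derive Theorem 1.2 from Theorems 1.3 and 1.4. We use two statements whose proofs are deferred to Appendix A and Section 4, respectively.

### 3.1 Lemma 3.1 and Theorem 3.2

**Lemma 3.1.** *There is a Borel map $\Lambda\colon\mathcal H\to\mathbb R^d$ with $\Lambda(\Phi(y))=y$ for all $y$ and the following property. If $\xi$ and $\xi'$ are both within distance $\eta<1/20$ of some point $\Phi(y)$, then*
$$\|\Lambda(\xi)-\Lambda(\xi')\|\le\frac{\|\xi-\xi'\|}{1-3\eta}.$$

**Theorem 3.2.** *Let $N\subset\mathbb R^m$ be finite and nonempty, and let $\gamma\in(0,1)$. Let $G\colon N\to\mathcal H$ be a square-integrable random map with $\mathbb E(R_G(x,y)^2-1)_+\le\gamma^3$ for all pairs. Then $G$ extends to $\mathbb R^m$, on the same probability space, so that*
$$\mathbb ER_G(u,v)^2\le1+3\gamma\ \text{ for all }u\ne v,\qquad\mathbb E(R_G(u,x)^2-1)_+\le3\gamma\ \text{ for all }x\in N,\ u\ne x.$$

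### 3.2 Extension at one scale

Fix $M>20$ and a $\delta$-nonexpanding map $f$. We write $Y\preceq a+[b]$ if there is a random variable $W\ge0$ with $\mathbb EW^2\le b^2$ such that $Y\le a+W$ outside an exceptional event of probability $2^{O(M)}\delta$. We may take nonnegative linear combinations of $O(M)$ such estimates. We may also move any part of $a$ into the bracket.

**Lemma 3.3.** *For every $r>0$, there is a random map $F_r\colon Z_r\to\mathbb R^d$ such that, for all $u,v\in Z_r$ and $x\in X$,*
$$\|F_r(u)-F_r(v)\|\preceq[(1+O(\eta))\|u-v\|],\tag{4}$$
$$\|F_r(u)-f(x)\|\preceq\ell+[O(\eta)\ell],\qquad\text{where }\ell=\|u-x\|+2r.\tag{5}$$

*Proof.* Let $N$ be an $r$-net. Put $\gamma=\eta^2/3$ and $w=r\sqrt{\gamma^3/(2\delta)}$, and define $G(x)=w\,\Phi(f(x)/w)$ on $N$. By (1), every pair in $N$ satisfies $R_G\le R_f$ and $R_G^2\le2w^2/r^2$. Hence
$$\mathbb E(R_G^2-1)_+\le2\delta w^2/r^2=\gamma^3.$$
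Extend $G$ by Theorem 3.2 and let $F_r(u)=w\,\Lambda(G(u)/w)$. Then $F_r=f$ on $N$. We prove (4) together with the estimate
$$\|F_r(u)-F_r(v)\|\preceq\|u-v\|+[O(\eta)\|u-v\|]\qquad\text{for }v\in N.\tag{6}$$

Suppose first that $\|u-v\|\le2Br/\eta$. Since $\|u-\bar u\|\le2Br$, both $u$ and $v$ are within $4Br/\eta$ of $\bar u$. By Chebyshev's inequality, $G(u)/w$ and $G(v)/w$ are within $\eta$ of $\Phi(f(\bar u)/w)$, except with probability
$$O\!\left(\frac{B^2r^2}{\eta^4w^2}\right)=O\!\left(\frac{B^2\delta}{\eta^{10}}\right)=2^{O(M)}\delta.$$
Outside this event, Lemma 3.1 gives $R_{F_r}(u,v)\le R_G(u,v)/(1-3\eta)$. Now (4) follows from $\mathbb ER_G^2\le1+\eta^2$. For $v\in N$, (6) follows from $\mathbb E(R_G-1)_+^2\le\mathbb E(R_G^2-1)_+\le\eta^2$.

Suppose next that $\|u-v\|>2Br/\eta$. Then $\|u-\bar u\|$ and $\|v-\bar v\|$ are at most $\eta\|u-v\|$. Apply the first case to $(u,\bar u)$ and $(v,\bar v)$, and the assumption on $f$ to $(\bar u,\bar v)$. Adding the three estimates gives the bound in (6), whether or not $v\in N$. This bound implies (4).

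Finally, (5) follows from (6) for $(u,\bar x)$ and the assumption on $f$ for $(\bar x,x)$. ∎

### 3.3 Proof of main results

*Proof of Theorem 1.3.* Let $F$ be the gluing of the maps from Lemma 3.3.

Consider a new $u$ and an old $x$. Whenever $\alpha_j(u)>0$, we have $2^j\le\eta\|u-x\|$. Averaging (5) gives $R_F(u,x)\preceq1+[O(\eta)]$, and so
$$\Pr(R_F(u,x)>1+\varepsilon)\le O(\eta^2/\varepsilon^2)+2^{O(M)}\delta.$$

Part (b) holds by assumption for two old points. For any other pair, we use Lemma 2.1. By (4), the first sum in (2) is $\preceq[(1+O(\eta))\|u-v\|]$. By (5) and (3), the second is $\preceq[O(\eta)\|u-v\|]$. Thus
$$\Pr(R_F(u,v)>t)\le(1+O(\eta))/t^2+2^{O(M)}\delta.$$
Taking $M$ to be a sufficiently large constant multiple of $\lceil\varepsilon^{-2}\rceil$ proves both parts. ∎

*Proof of Theorem 1.2.* Let $p=1/(1+t^2)$. Theorem 1.4, with $T=t$ and $\varepsilon\to0$, gives $P(t,\delta)\ge p$. A single old pair that has stretch $2t$ with probability $\delta$ gives $P(t,\delta)\ge\delta$. Theorem 1.3(b) with $\varepsilon=1/2$ gives $P(t,\delta)=O(t^{-2}+\delta)$.

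For the limit, let $0<\varepsilon<\min(1,t-1)$ and toss an independent coin. With probability $1-p$, use the extension from Theorem 1.3. With probability $p$, send every new point to the origin. The probability that the stretch exceeds $t$ is at most

- $\delta$ for two old points;
- $p+\varepsilon+C_\varepsilon\delta$ for an old and a new point;
- $(1-p)(1+\varepsilon)/t^2+C_\varepsilon\delta=(1+\varepsilon)p+C_\varepsilon\delta$ for two new points.

Let $\delta\to0$ and then $\varepsilon\to0$. ∎

## 4 Extension in mean square

In this section, we prove Theorem 3.2. We first recall a standard fact about electrical networks.

Consider conductances $c_e\ge0$ on the unordered pairs of a finite set $N\sqcup U$ that have at least one endpoint in $U$. Assume that every vertex of $U$ is joined to $N$ by a path of positive conductances, and let $c(u)$ be the weighted degree of $u$. For distinct $x,y\in N$, define
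$$\hat c_{xy}=\sum_{k\ge1}\ \sum_{u_1,\dots,u_k\in U}\frac{c_{xu_1}c_{u_1u_2}\cdots c_{u_ky}}{c(u_1)\cdots c(u_k)},\tag{7}$$
where $c_{uu}=0$. Then for every map $h$ from $N$ into a Hilbert space,
$$\min_{\tilde h\text{ extends }h}\ \sum_{\{u,v\}}c_{uv}\|\tilde h(u)-\tilde h(v)\|^2=\sum_{\{x,y\}\subset N}\hat c_{xy}\|h(x)-h(y)\|^2.\tag{8}$$
Indeed, the minimum is the quadratic form of the Schur complement of the Laplacian. This matrix has zero row sums. Expanding the inverse of the $U\times U$ block as a Neumann series shows that its off-diagonal entries are $-\hat c_{xy}$. The minimizer is the harmonic extension, whose values are convex combinations of the values of $h$.

*Proof of Theorem 3.2.* We regard the values $G(u)$ as elements of $L_2(\Omega;\mathcal H)$, where $\Omega$ is the probability space. The required inequalities define closed convex sets, and they confine each $G(u)$ to a ball. By weak compactness and Tychonoff's theorem, it suffices to extend $G$ to a finite set $U$ disjoint from $N$.

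Call a pair *inner* if it lies in $U$, and *boundary* if it joins $U$ to $N$. A *strategy* consists of a probability vector $(\mu_e)$ on the inner and boundary pairs, together with random variables $\lambda_e$ such that
$$\lambda_e=\mu_e\ \text{ for inner }e,\qquad\gamma\mu_e\le\lambda_e\le\mu_e\ \text{ for boundary }e.$$
The *payoff* of an extension $G$ is $\mathbb E\sum_e\lambda_e(R_G(e)^2-1)$.

**Claim 4.1.** *Against every strategy, some extension has payoff at most $\gamma$.*

*Proof.* Give the pair $e=\{u,v\}$ the random conductance $c_e=\lambda_e/\|u-v\|^2$. The set of pairs with positive conductance is deterministic. We send the vertices that are not connected to $N$ to the origin and ignore them, since their pairs contribute at most 0.

For each outcome, extend $G$ harmonically. The result is measurable and square-integrable. Applying (8) to the identity map gives
$$\sum\hat c_{xy}\|x-y\|^2\le\sum_e\lambda_e.\tag{9}$$
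Applying (8) to $G$ and then using (9), we get
$$\sum_e\lambda_e(R_G(e)^2-1)\le\sum\hat c_{xy}\|x-y\|^2\,(R_G(x,y)^2-1)_+.$$

The coefficients $\hat c_{xy}$ may be correlated with $G$. To remove this dependence, let $c^0$ be the deterministic network obtained by taking $\lambda_e=\gamma\mu_e$ on every boundary pair. Each numerator in (7) contains exactly two boundary pairs, and $c(u)\ge c^0(u)$ for all $u$. Therefore $\hat c_{xy}\le\gamma^{-2}\hat c^0_{xy}$ on every outcome. By (9) for $c^0$, we have $\sum\hat c^0_{xy}\|x-y\|^2\le1$. So the payoff is at most $\gamma^{-2}\gamma^3=\gamma$. ∎

The strategies form a convex set, which is compact when the $\lambda_e$ carry the weak\* topology of $L_\infty(\Omega)$. The payoff is affine and continuous in the strategy, and it is convex and norm-continuous in $G$. By Sion's minimax theorem [Sio58], a single extension has payoff at most $2\gamma$ against all strategies.

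Concentrating $\mu$ on an inner pair gives $\mathbb ER_G(e)^2\le1+2\gamma$. Now concentrate $\mu$ on a boundary pair, and let $\lambda_e=1$ when $R_G(e)>1$ and $\lambda_e=\gamma$ otherwise. Since $R_G(e)^2-1\ge-1$, we obtain $\mathbb E(R_G(e)^2-1)_+\le3\gamma$. This also bounds the second moment of that pair. ∎

## 5 General tail bounds

We now prove the upper bound in Theorem 1.5. Different thresholds $t$ require surfaces of different sizes. We build one extension for each size and combine them in a telescoping sum with truncated terms.

Say that a random variable $Y\ge0$ is *controlled* if $\Pr(Y>t)=O(\psi(t))$ for all $t>0$. Each stretch of $f$ is controlled. Since $\psi(t/A)\le A^2\psi(t)$ for $A\ge1$, a combination of $O(1)$ controlled variables with coefficients $O(1)$ is controlled.

We use gluing with $M=1$ and $B=4$. It suffices to find, for each $r$, a map $F_r$ on $Z_r$ that equals $f$ on an $r$-net and has controlled stretches. Indeed, passing through $\bar x$ then shows that $\|F_r(v)-f(x)\|/(\|v-x\|+r)$ is controlled, and Lemma 2.1 finishes the proof.

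By scaling, we assume that $r=1$. Let $N$ be a 1-net, so that $\|u-\bar u\|\le5$ on $Z_1$. We need only control the pairs with $\|u-v\|\le5$, since other pairs can be routed through $\bar u$ and $\bar v$.

### 5.1 Choosing the sizes

The function $\psi$ is continuous and nonincreasing, with limits 1 at zero and 0 at infinity. The function
$$\sigma(s)=s\sqrt{\psi(s)}=\bigl(\mathbb E\min(\zeta,s)^2\bigr)^{1/2}$$
is nondecreasing. Choose $s_0$ with $\psi(s_0)=1/4$. Given $s_j$, write $\psi_j=\psi(s_j)$ and $\sigma_j=\sigma(s_j)$, and let $s_{j+1}$ be the least $s$ with
$$\psi(s)\le\psi_j/4\quad\text{and}\quad\sigma(s)\ge2\sigma_j.$$
If there is no such $s$, end the sequence with $s_{j+1}=\infty$, $\psi_{j+1}=0$ and $\sigma_{j+1}=(\mathbb E\zeta^2)^{1/2}\le2\sigma_j$. For every index $J$,
$$\sum_{j\ge J}\psi_j\le2\psi_J\qquad\text{and}\qquad\sum_{j\le J}\sigma_j\le3\sigma_J.\tag{10}$$

**Claim 5.1.** *For every $t\ge s_0$, there is $J$ with $\psi_J+\sigma_J^2/t^2\le5\psi(t)$.*

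*Proof.* Since $s_{j+1}\ge4s_j$, we have $t\in[s_j,s_{j+1})$ for some $j$. By construction, either $\psi_{j+1}=\psi_j/4$ or $\sigma_{j+1}\le2\sigma_j$. In the first case, take $J=j$; then $\psi_J\le4\psi(t)$ and $\sigma_J\le\sigma(t)$. In the second, take $J=j+1$; then $\psi_J\le\psi(t)$ and $\sigma_J\le2\sigma(t)$. ∎

### 5.2 Combining the extensions

On $N$, let $G_j(x)=s_j\Phi(f(x)/s_j)$. Distances in $N$ are at least 1, so (1) gives $R_{G_j}\le\sqrt2\min(R_f,s_j)$. Thus $G_j$ is $\sqrt2\sigma_j$-Lipschitz as a map into $L_2(\Omega;\mathcal H)$. Extend it by Theorem 1.1, and put
$$y_j(u)=s_j\Lambda(G_j(u)/s_j),\qquad\chi_j(u)=\chi\bigl(\operatorname{dist}(G_j(u)/s_j,\Phi(\mathbb R^d))\bigr).$$
Here $\chi$ equals 1 on $[0,1/100]$, equals 0 on $[1/50,\infty)$, and is linear in between. If $s_j=\infty$, let $G_j=y_j$ be a $\sigma_j$-Lipschitz extension of $f$ into $L_2(\Omega;\mathbb R^d)$, and let $\chi_j=1$.

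For finite $s_j$, let $c_j=s_j\sigma_{j+1}/\sigma_j$. Note that $s_j\le c_j\le s_{j+1}$. Let $Q_j$ be the nearest-point projection onto the ball of radius $c_j$ about the origin, and define
$$T_j(u)=\chi_j(u)\,\chi_{j+1}(u)\,Q_j\bigl(y_j(u)-y_{j+1}(u)\bigr).$$

**Claim 5.2.** *For $u,v\in Z_1$:*

1. *$T_j(u)=y_j(u)-y_{j+1}(u)$ except with probability $O(\psi_j)$.*
2. *$T_j(u)-T_j(v)$ has $L_2$ norm $O(\sigma_{j+1}\|u-v\|)$.*

*Proof.* We have $\sigma_j^2/s_j^2=\sigma_{j+1}^2/c_j^2=\psi_j$. By Chebyshev's inequality, except with probability $O(\psi_j)$,
$$\|G_j(u)-G_j(\bar u)\|\le s_j/100\quad\text{and}\quad\|G_{j+1}(u)-G_{j+1}(\bar u)\|\le c_j/100.$$
In that case $\chi_j(u)=\chi_{j+1}(u)=1$. Also, by Lemma 3.1, both $y_j(u)$ and $y_{j+1}(u)$ are within $c_j/50$ of $f(\bar u)$, so $Q_j$ has no effect. This proves item 1.

Let $D_i=\|G_i(u)-G_i(v)\|$. Item 2 follows by taking $L_2$ norms in the pointwise bound
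$$\|T_j(u)-T_j(v)\|=O\bigl((c_j/s_j)D_j+D_{j+1}\bigr).\tag{11}$$
If $D_i>s_i/50$ for some $i\in\{j,j+1\}$, then (11) holds because $\|T_j\|\le c_j$. Suppose otherwise. The product $\chi_j\chi_{j+1}$ changes between $u$ and $v$ by $O(D_j/s_j+D_{j+1}/s_{j+1})$, and it multiplies a vector of length at most $c_j$. This contribution satisfies (11), and it is the only one if the product vanishes at $u$ or $v$. If the product is positive at both points, then Lemma 3.1 with $\eta=1/25$ gives $\|y_i(u)-y_i(v)\|\le2D_i$ for $i\in\{j,j+1\}$. Since $Q_j$ is 1-Lipschitz, (11) follows. ∎

Now let
$$S_J=y_J+\sum_{j<J}T_j.$$
By item 1, $S_{J+1}(u)=S_J(u)$ except with probability $O(\psi_J)$. By (10) and the Borel–Cantelli lemma, the sequence $S_J(u)$ is either finite or almost surely eventually constant. Let $F_1(u)$ be its final value. Then $F_1=f$ on $N$, and $\Pr(F_1(u)\ne S_J(u))=O(\psi_J)$ for every $J$.

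Fix $J$ and $u,v\in Z_1$ with $\|u-v\|\le5$. Both points are within distance 10 of $\bar u$. By Chebyshev's inequality and Lemma 3.1, $\|y_J(u)-y_J(v)\|\le2D_J$ except with probability $O(\psi_J)$. So, outside an event of probability $O(\psi_J)$,
$$\|F_1(u)-F_1(v)\|\le2D_J+\sum_{j<J}\|T_j(u)-T_j(v)\|.$$
By item 2 and (10), the right-hand side has $L_2$ norm $O(\sigma_J\|u-v\|)$. Hence
$$\Pr(R_{F_1}(u,v)>t)=O(\psi_J+\sigma_J^2/t^2).$$
For $t\ge s_0$, Claim 5.1 makes this $O(\psi(t))$. For $t<s_0$, we have $\psi(t)\ge1/4$ and there is nothing to prove. Thus the stretch is controlled, which proves the upper bound in Theorem 1.5. ∎

## 6 Lower bounds

Let $Z=\{0,1\}^n$ and $1/n\le\beta<1$. Let $X\subset Z$ be a maximal set with pairwise Hamming distances at least $\beta n$. Fix $\tau>t$ and a random variable $q$ with $0\le q\le q_{\max}\le1$. Conditionally on $q$, let $\kappa_1,\dots,\kappa_n$ be independent Bernoulli variables with mean $q$. Define
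$$\pi(z)=\tau\,(\kappa_1z_1,\dots,\kappa_nz_n),\qquad f=\pi|_X.$$
The map $\pi$ is always $\tau$-Lipschitz. For $x\neq y$ in $X$, the ratio $R_f(x,y)^2/\tau^2$ is an average of at least $\beta n$ of the $\kappa_i$.

**Lemma 6.1.** *Let $F$ extend $f$ to $Z$. Suppose that $\Pr(R_F>T)\le a$ for all old–new pairs and $\Pr(R_F>t)\le b$ for all pairs. Then*
$$b\ \ge\ \mathbb Eq-a\,q_{\max}-\mathrm{err},\qquad\text{where }\ \mathrm{err}=\frac1{\sqrt n}+\frac{8(T+3\tau)^2\beta}{(\tau-t)^2}.$$

*Proof.* Choose $z\in Z$ and $i\in\{1,\dots,n\}$ uniformly, independently of each other and of everything else. Let $z'$ be $z$ with coordinate $i$ flipped. Let $x$ be an old point nearest to $z$, so that $\|z-x\|^2\le\beta n$. Let $\mathcal E$ be the event that $\|F(z)-f(x)\|\le T\|z-x\|$. It has probability at least $1-a$ and does not depend on $i$. Therefore
$$\Pr(\mathcal E\text{ and }\kappa_i=1)=\mathbb E\Bigl[\mathbf 1_{\mathcal E}\cdot\frac1n\sum_l\kappa_l\Bigr]\ge\mathbb E[\mathbf 1_{\mathcal E}\,q]-\frac1{\sqrt n}\ge\mathbb Eq-a\,q_{\max}-\frac1{\sqrt n}.\tag{12}$$

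Put $h=F-\pi$ and $A=(T+3\tau)\sqrt{\beta n}$. Suppose that $\mathcal E$ holds, $\kappa_i=1$, and $\|F(z)-F(z')\|\le t$. Then
$$\|h(z)\|\le(T+\tau)\sqrt{\beta n},\qquad\|h(z')\|\le\|h(z)\|+t+\tau\le A,\qquad|h(z)_i-h(z')_i|\ge\tau-t.$$
So one of the points $y\in\{z,z'\}$ satisfies
$$\|h(y)\|\le A\quad\text{and}\quad|h(y)_i|\ge(\tau-t)/2.\tag{13}$$

A vector of length at most $A$ has at most $4A^2/(\tau-t)^2$ such coordinates. For each of the two choices $y=z$ and $y=z'$, the index $i$ is uniform and independent of $h(y)$. Hence (13) has probability at most $4A^2/((\tau-t)^2n)$ for each choice. The left-hand side of (12) is thus at most $b+8A^2/((\tau-t)^2n)$, and the lemma follows. ∎

*Proof of Theorem 1.4.* Take $\tau=(1+\varepsilon/8)t$ and the constant $q=(1-\varepsilon/2)/t^2$. Fix $\beta$, depending only on $t,T,\varepsilon$, so that $t^2\,\mathrm{err}\le\varepsilon/2$ for all large $n$. Lemma 6.1 then gives $a+t^2b\ge1-\varepsilon$.

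The mean $q\tau^2$ of $R_f^2$ lies strictly between $(1-\varepsilon)^2$ and 1. By Hoeffding's inequality, each pair has $1-\varepsilon\le R_f\le1$ except with probability $2e^{-cn}$, where $c=c(t,T,\varepsilon)>0$. So $n=O_{t,T,\varepsilon}(\log(1/\delta))$ suffices, and $|Z|=2^n\le\delta^{-K}$. ∎

*Proof of the lower bound in Theorem 1.5.* Take $T=t$ and $\tau=2t$. Toss a fair coin, independently of $\zeta$. Let $q=0$ on tails and $q=\frac18\min(1,\zeta^2/t^2)$ on heads.

Given $q>0$, Chebyshev's inequality shows that $R_f^2\le2q\tau^2\le\zeta^2$ except with probability $\min(1,1/(q\beta n))$. For fixed $\beta$, the average of this bound over $\zeta$ tends to 0 as $n\to\infty$. It is therefore at most the positive number $\Pr(\zeta>2t)$ when $n$ is large. For $s<2t$, we get
$$\Pr(R_f>s)\le\tfrac12\bigl(\Pr(\zeta>s)+\Pr(\zeta>2t)\bigr)\le\Pr(\zeta>s).$$
For $s\ge2t$, the left-hand side is 0. So $f$ satisfies the hypothesis of the theorem.

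Apply Lemma 6.1 with $a=b=\max_{u\neq v}\Pr(R_F(u,v)>t)$. It gives $\frac98b\ge\psi(t)/16-\mathrm{err}$. Choosing $\beta$ small and then $n$ large, we obtain $b\ge\psi(t)/20$. ∎

## 7 Few new points

To prove Theorem 1.6, we strengthen the one-point theorem of [MMR19] by showing that the image of the new point can be chosen as a Lipschitz function of that point. Inequality (14) below adapts the main estimate in their proof. Call a pair *expanded* if its stretch exceeds 1.

**Theorem 7.1.** *Let $\mu$ be a finite measure on $X$, let $\varphi\colon X\to\mathbb R^d$ be a deterministic map, and let $\theta>0$ and $\varepsilon\in(0,1]$. Suppose that for each $x$, the points $y$ for which $(x,y)$ is expanded have measure at most $\theta$. Then there is a $(1+\varepsilon)$-Lipschitz map $\tilde\varphi\colon\mathbb R^m\to\mathbb R^d$ such that, for every $u$,*
$$\mu\{x:\|\tilde\varphi(u)-\varphi(x)\|>(1+\varepsilon)\|u-x\|\}<3\theta/\varepsilon.$$

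*Proof.* Call $S\subset X$ *large* if $\mu(S)\ge3\theta/\varepsilon$. We may assume that a large set exists. For large sets $S$ and $S'$, draw $x$ and $x'$ independently from $\mu$ conditioned on $S$ and on $S'$, respectively. With $c=\mathbb E\varphi(x)$, put
$$A=\mathbb E\|\varphi(x)-\varphi(x')\|^2=\mathbb E\|\varphi(x)-c\|^2+\mathbb E\|\varphi(x')-c\|^2.$$
Given either point, the pair is expanded with probability at most $\varepsilon/3$. Since $\|\varphi(x)-\varphi(x')\|^2\le2\|\varphi(x)-c\|^2+2\|\varphi(x')-c\|^2$, expanded pairs contribute at most $2\varepsilon A/3$ to $A$. Hence
$$A\le(1-2\varepsilon/3)^{-1}\,\mathbb E\|x-x'\|^2\le(1+\varepsilon)^2\,\mathbb E\|x-x'\|^2.\tag{14}$$

For each large $S$, add a new orthogonal unit vector $e_S$ to both spaces. With $x$ drawn from $S$ as above and $\operatorname{Var}x=\mathbb E\|x-\mathbb Ex\|^2$, define
$$p_S^\pm=\mathbb Ex\pm\sqrt{\operatorname{Var}x}\;e_S,\qquad q_S^\pm=\mathbb E\varphi(x)\pm\sqrt{\operatorname{Var}\varphi(x)}\;e_S.$$
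For $S\ne S'$ and any signs, $\|p_S^\pm-p_{S'}^\pm\|^2=\mathbb E\|x-x'\|^2$. For $S=S'$, we have $\|p_S^+-p_S^-\|^2=2\mathbb E\|x-x'\|^2$. The same identities hold for the points $q_S^\pm$, with $\varphi$ applied. By (14), the map $p_S^\pm\mapsto q_S^\pm$ is well defined and $(1+\varepsilon)$-Lipschitz.

Extend this map by Theorem 1.1. Let $v$ be the image of $u\in\mathbb R^m$, and let $\tilde\varphi(u)$ be the projection of $v$ onto $\mathbb R^d$. For every large $S$,
$$\mathbb E\|\tilde\varphi(u)-\varphi(x)\|^2\le\frac12\sum_\pm\|v-q_S^\pm\|^2\le\frac{(1+\varepsilon)^2}2\sum_\pm\|u-p_S^\pm\|^2=(1+\varepsilon)^2\,\mathbb E\|u-x\|^2.$$
The set in the statement of the theorem would violate this inequality, so it is not large. ∎

*Proof of Theorem 1.6.* Let $U$ be the set of $k$ new points. Consider the extensions that are always $(1+\varepsilon)$-Lipschitz on $U$, and say that an old–new pair *fails* if its stretch exceeds $1+\varepsilon$. The achievable vectors of failure probabilities form a convex subset of $\mathbb R^{U\times X}$, since we can mix extensions using an independent coin. As $2\sqrt3<4$, the separating hyperplane theorem reduces the statement to the following: for every probability measure $\nu$ on $U\times X$, some such extension has failed pairs of expected measure at most $2\sqrt{3k\delta/\varepsilon}$.

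Let $\mu$ be the marginal of $\nu$ on $X$. For each outcome of $f$, discard the points $x$ whose expanded partners have $\mu$-measure greater than $\theta$. By Markov's inequality, the discarded set has expected measure at most $\delta/\theta$. Apply Theorem 7.1 to the remaining points and use $\tilde\varphi$ on $U$. These values can be chosen measurably, because the conditions on them are semialgebraic.

For each $u\in U$, the failed pairs $(u,x)$ with $x$ not discarded have $\nu$-measure at most $3\theta/\varepsilon$. So the expected measure of all failed pairs is at most $\delta/\theta+3k\theta/\varepsilon$. Taking $\theta=\sqrt{\varepsilon\delta/(3k)}$ completes the proof. ∎

## Appendix A. Inverting the Gaussian kernel embedding

*Proof of Lemma 3.1.* Suppose that $\|\xi-\Phi(y)\|\le\eta<1/20$. Since $\Phi$ takes values in the unit sphere, minimizing $\|\Phi(z)-\xi\|$ is the same as maximizing
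$$h_\xi(z)=\langle\Phi(z),\xi\rangle=e^{-\|z-y\|^2/2}+\langle\Phi(z),\xi-\Phi(y)\rangle.$$
Any $z$ that does at least as well as $y$ has $\|\Phi(z)-\Phi(y)\|\le2\eta$. This means $1-e^{-\|z-y\|^2/2}\le2\eta^2$, and so $\|z-y\|\le3\eta$. Hence a global maximizer exists, and all maximizers lie in this ball.

For a unit vector $w$, the second and fourth Gaussian moments give $\|\partial_w\Phi\|=1$ and $\|\partial_w^2\Phi\|=\sqrt3$. On the ball,
$$\partial_w^2h_\xi(z)\le\bigl(\langle z-y,w\rangle^2-1\bigr)e^{-\|z-y\|^2/2}+\sqrt3\,\eta\le-1+14\eta^2+\sqrt3\,\eta\le-(1-3\eta).$$
So the maximizer is unique, and we call it $\Lambda(\xi)$. Clearly $\Lambda(\Phi(y))=y$.

If $\xi'$ is also within $\eta$ of $\Phi(y)$, then $z=\Lambda(\xi)$ and $z'=\Lambda(\xi')$ lie in the same ball, and $\nabla h_\xi(z)=\nabla h_{\xi'}(z')=0$. By strong concavity,
$$(1-3\eta)\|z-z'\|\le\|\nabla h_\xi(z')\|=\|\nabla h_{\xi-\xi'}(z')\|\le\|\xi-\xi'\|.$$
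This defines a locally Lipschitz map on the open $1/20$-neighborhood of $\Phi(\mathbb R^d)$. Setting $\Lambda=0$ elsewhere gives the required Borel map. ∎
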